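# SHARP ERROR BOUNDS FOR THE DUAL REGULARIZATION OF DISCRETE TOTAL VARIATION IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Stadler smooth the $\ell_r$-total variation by regularizing its dual problem with a parameter $\gamma$; the case $r=2$ is Huber smoothing. Their analysis gives the order $\gamma^{1/(2(r-1))}$ for the image and no rate for the dual variable. We determine how far this can be improved for $2\le r<\infty$ and forward differences on $m$ pixels. For denoising with at least 16 pixels per side, the bound is attained, up to a factor depending only on $r$, for every small scaled parameter down to $\exp(-e^{cm})$. The extremal data depend on the grid and the parameter, and their mean dual error is of order one. For large $m$, both lower bounds fail below $\exp(-e^m)$. For a fixed image we find all possible sublinear orders of convergence. In the Huber case they are $2/3,4/7,8/15,\dots$ for the image and $1/3,1/7,1/15,\dots$ for the dual variable, and a stripe pattern on $n\times n$ pixels, $n\ge3$, has the exact dual order $1/(2^{n^2-n+1}-1)$.

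**Key words.** error bounds, facial reduction, Fenchel duality, Huber regularization, total variation

**AMS subject classifications.** 94A08, 49M29, 90C31

## 1. Introduction

Second order methods for total variation (TV) restoration [11] usually work with a smoothed functional. Hintermüller and Stadler [6] obtain one by adding an $L^s$-term, $1<s\le2$, to the dual problem. With $r^{-1}+s^{-1}=1$, the discrete problem

$$(\mathcal P)\qquad \min_{u\in\mathbb R^m}\ \frac12\|u\|_B^2-z\cdot Ku+\alpha\sum_i|(\nabla u)_i|_r$$

is thereby replaced by a problem $(\mathcal P_\gamma)$ in which $|\cdot|_r$ is changed into

$$\phi_{r,\gamma}(\xi)=\inf_{\zeta}\{|\zeta|_r+(r\gamma)^{-1}|\xi-\zeta|_r^r\}.$$

Here $z$ is the datum, $B=K^\top K-\mu\Delta$ with $\mu\ge0$ is assumed positive definite, and $\|u\|_B^2=u\cdot Bu$. Theorem 2.2 of [6] asserts convergence as $\gamma\to0$. The discrete form of the estimate (A.8) in its proof is, up to a constant,

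$$\|\bar u_\gamma-\bar u\|_B^2\le\alpha\,\gamma^{1/(r-1)}\,m, \tag{1.1}$$

where $\bar u$ and $\bar u_\gamma$ solve $(\mathcal P)$ and $(\mathcal P_\gamma)$. No rate is given for the dual variable. Square-root estimates of this kind are classical for variational inequalities [5] and remain in use; see [2, (2.3)].

There is reason to expect more than (1.1) in finite dimensions. Friedlander and Tseng [4] relate the regularization error of a convex program to multipliers and error bounds. Hölder error bounds governed by a degree of singularity are due to Wang and Pang [14] for convex quadratic inequalities and to Sturm [12] for matrix inequalities. Tight bounds for $p$-cones are given in [9]. The examples with a high degree of singularity in [12, 14] have specially chosen constraints, whereas in TV denoising only the datum can be chosen. For isotropic TV, Sun [13] proves metric subregularity of the dual problem under an additional condition. We know of no earlier lower bound matching (1.1), and of no determination of the orders that occur.

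We prove three results for $2\le r<\infty$.

* For $K=\mathrm{id}$ and grids with at least 16 pixels per side, (1.1) is sharp up to a factor depending only on $r$. This holds for all small values of $(1+8\mu)\gamma^{1/(r-1)}/\alpha$ down to a threshold that is doubly exponentially small in $m$. In this range the worst dual error does not decay at all. A matching upper bound shows that the threshold has the correct form (Theorem 3.1).
* For every fixed datum, the errors are either $O(\gamma^{1/(r-1)})$ or have exact orders determined by a number $2^as^b$ with $1\le a+b\le m$ (Theorem 4.2).
* All pairs $(a,b)$ occur on suitable grids, and a stripe pattern on a square grid with $m\ge9$ has $a+b=m-\sqrt m$ (Theorem 5.1).

These are statements about the discrete problem, which is the one solved by the algorithm of [6]. The examples vary at the scale of a pixel, and we make no claim about a fixed datum in $L^2$.

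Two ideas are borrowed. Section 4 uses a weighted form of the facial reduction of Borwein and Wolkowicz [3]. The amplification in section 3 imitates the chains $x_{j+1}^2\le x_j$ known from [12, 14] and from Khachiyan's example; see [10].

Section 2 collects the optimality conditions. The worst-case error is studied in section 3 and the error for a fixed image in section 4. Section 5 contains the examples with prescribed orders.

We write $|\cdot|_t$ for the $\ell_t$-norm and $|\cdot|=|\cdot|_2$. The letters $c,C$ denote positive constants, and $\asymp$ denotes two-sided bounds up to such constants.

## 2. The discrete dual problem and its regularization

### 2.1. Discretization

The pixels are $(x,y)\in\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, and $m=n_1n_2$. Images are extended by zero, $\Delta$ is the five-point Dirichlet Laplacian, and

$$(\nabla u)_{(x,y)}=\big(u(x+1,y)-u(x,y),\ u(x,y+1)-u(x,y)\big).$$

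The *cell* $i=(x,y)$ consists of the three pixels and two edges in this formula, and $(x,y)$ is its *base pixel*. We set $A=\nabla^\top$. A field $p\in(\mathbb R^2)^m$ is a flow on the edges, with all exterior pixels merged into one vertex. It is a circulation if $Ap=0$. Since $\nabla$ is injective, $\dim\ker A=m$.

We have $|\nabla v|^2\le-v\cdot\Delta v\le8|v|^2$. For $K=\mathrm{id}$ it follows that

$$\frac\Lambda8|\nabla v|^2\le\|v\|_B^2\le\Lambda|v|^2,\qquad\Lambda:=1+8\mu. \tag{2.1}$$

### 2.2. Optimality conditions

We divide $z$ and the primal and dual variables by $\alpha$, and put

$$\varepsilon=\frac{\gamma^{1/(r-1)}}\alpha,\qquad \rho(\xi)=\frac1s|\xi|_s^s,\qquad R(p)=\sum_i\rho(p_i),\qquad\mathcal K=\{p:|p_i|_s\le1\ \text{for all }i\}.$$

With $f=K^\top z$, the solution $u_\varepsilon$ of the smoothed problem minimizes

$$\frac12\|u\|_B^2-f\cdot u+\max_{p\in\mathcal K}\{p\cdot\nabla u-\varepsilon R(p)\}. \tag{2.2}$$

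The dual solution $p_\varepsilon$ is the unique minimizer over $\mathcal K$ of $D+\varepsilon R$, where $D(p)=\frac12\|f-Ap\|_{B^{-1}}^2$. The minimizers of $D$ over $\mathcal K$ form the set $S=\{p\in\mathcal K:Ap=f-B\bar u\}$.

The normal cone of the unit ball is $N(\xi)=[0,\infty)\rho'(\xi)$ if $|\xi|_s=1$, and $N(\xi)=\{0\}$ if $|\xi|_s<1$. For every $p\in S$, Fenchel duality gives

$$B(u_\varepsilon-\bar u)=A(p-p_\varepsilon),\qquad(\nabla\bar u)_i\in N(p_i),\qquad(\nabla u_\varepsilon)_i\in\varepsilon\rho'(p_{\varepsilon,i})+N(p_{\varepsilon,i}). \tag{2.3}$$

Multiply the first relation by $u_\varepsilon-\bar u$. Since $|\rho'(\xi)|_r\le1$ and $\rho'(\xi)\cdot\xi\ge0$ on the unit ball,

$$\|u_\varepsilon-\bar u\|_B^2\le\varepsilon\sum_i\rho'(p_{\varepsilon,i})\cdot(p_i-p_{\varepsilon,i})\le\varepsilon\min\Big\{m,\ \sum_i|p_i-p_{\varepsilon,i}|_s\Big\}. \tag{2.4}$$

This contains (1.1).

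The function $\rho$ is strongly convex on the unit ball with modulus $s-1$. The Hölder continuity of $\rho'$ yields

$$\rho(\zeta+\xi)\le\rho(\zeta)+\rho'(\zeta)\cdot\xi+2|\xi|_s^s\qquad(\zeta,\xi\in\mathbb R^2). \tag{2.5}$$

## 3. The worst-case error

In this section $K=\mathrm{id}$ and $\hat\varepsilon=\Lambda\varepsilon$. Define

$$E_P=\sup_z\frac{\|u_\varepsilon-\bar u\|_B^2}{\varepsilon m},\qquad E_D=\sup_z\ \min_{p\in S}\ \frac1m\sum_i|p_i-p_{\varepsilon,i}|_s .$$

Thus $E_P$ is the best constant in (1.1), and $E_D\le2$ is the worst mean dual error. By (2.4), $E_P\le\min\{1,E_D\}$.

**THEOREM 3.1.** *Let $2\le r<\infty$, $K=\mathrm{id}$, and $\mu\ge0$. There are $c,C>0$, depending only on $r$, with the following properties.*

(a) *If $n_1,n_2\ge16$ and $\exp(-e^{cm})\le\hat\varepsilon\le c$, then*
$$c\le E_P\le E_D.$$
*Both lower bounds hold for one datum with $|z|_\infty\le4$.*

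(b) *For every grid and every $\varepsilon>0$,*
$$E_P\le E_D\le Cm\,\hat\varepsilon^{\,2^{-m-2}}.$$
*In particular, $E_D\le Cm\exp(-\frac14(e/2)^m)$ if $\hat\varepsilon\le\exp(-e^m)$.*

We do not optimize the constants, and the value of $c$ given by the proof is very small.

### 3.1. A comparison principle

The following lemma bounds the error from below without computing $u_\varepsilon$.

**LEMMA 3.2.** *Given an image $w$, let $p^0$ maximize $p\cdot\nabla w-R(p)$ over $\mathcal K$, and set $z=Ap^0$. Then $\bar u=0$, $|z|_\infty\le4$, and every $d$ with $p^0+d\in\mathcal K$ satisfies*

$$-u_\varepsilon\cdot Ad\ge\varepsilon\Big(R(p^0)-R(p^0+d)-\frac{\hat\varepsilon}2|w|^2\Big).$$

*Proof.* Since $D(p^0)=0$, we have $p^0\in S$ and $\bar u=0$. Each entry of $z$ is a signed sum of at most four components of $p^0$.

At $\varepsilon w$ the functional (2.2) equals $\frac12\varepsilon^2\|w\|_B^2-\varepsilon R(p^0)$. At its minimizer $u_\varepsilon$ it is at least $d\cdot\nabla u_\varepsilon-\varepsilon R(p^0+d)$. Compare the two values and use (2.1). ∎

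We therefore look for a feasible perturbation $d$ that lowers $R$ by a fixed amount per pixel and has a very small divergence. A chain of *levers* will amplify a tiny flux to a flux of order one. This flux then passes through *resistors*, in each of which it lowers $R$.

### 3.2. Proof of the lower bound

*Step 1: Parameters.* Put $\theta=2/(1+s)<1$ and $\sigma=(s-1)/2$, so that $\theta^{-1}+\sigma=s$. Fix $\tau\in(0,1/e)$ with

$$\tau^{s-1}\le2^{-12},\qquad\tau^{1-\theta}\le\frac12,\qquad\tau^\sigma+\sum_{j\ge0}\tau^{\sigma\theta^{-j}}\le\frac1{32}.$$

For a constant $M\ge1$ to be fixed in Step 5, let

$$L=\Big\lceil1+\frac{\log\log(1/\hat\varepsilon)}{\log(1/\theta)}\Big\rceil,\qquad\psi_0=M\sqrt{\hat\varepsilon L},\qquad\psi_l=\min\{\tau,\psi_{l-1}^\theta\}.$$

If $c$ is small enough, the hypotheses of (a) imply $\hat\varepsilon\le\psi_0<\tau$ and $m\ge512L$.

Let $k$ be the first index with $\psi_k=\tau$. From $\hat\varepsilon^{\theta^{k-1}}\le\psi_{k-1}<1/e$ we get $k\le L$. Moreover,

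$$\psi_l\ge2^l\psi_0\quad(l<k),\qquad\psi_l^\sigma\psi_{l-1}\ge\psi_l^s\quad(1\le l\le k),\qquad\sum_{l=1}^k\psi_l^\sigma\le\frac1{32}. \tag{3.1}$$

Set $\chi_l=1-8\psi_l^\sigma$, so that $\prod_{l=1}^k\chi_l^2\ge\frac12$. Define $W_0>\dots>W_k=L$ by $W_l\psi_l=\chi_l^2W_{l-1}\psi_{l-1}$. Then $W_l\psi_l\le2L\tau\le L$, and hence

$$W_l\le2^{-l}L/\psi_0\qquad(l<k). \tag{3.2}$$

*Step 2: A path.* Choose a block $\{1,\dots,m_1\}\times\{1,\dots,m_2\}$ with $16\le m_j\le n_j$ and $512L\le m_1m_2\le1024L$. It is found by enlarging a $16\times16$ block one row or column at a time.

Consider the lattice path that starts at $(6,4)$ and follows the rows $y=4,8,12,\ldots\le m_2-4$. It runs alternately rightward to column $m_1-4$ and leftward to column $4$, and moves vertically between consecutive rows.

A *station* is a pair of cells $(x,y),(x+1,y)$ in a rightward row, with $x$ even and $6\le x\le m_1-8$. There are at least $m_2/16$ rightward rows with at least $m_1/16$ stations each, hence at least $2L$ stations. The first $k$ stations are the levers, and the next $L$ are the resistors. We end the path at the pixel $(x+1,y)$ of the last resistor.

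*Step 3: The image $w$.* Along the path, $w$ starts at $W_0$ and changes only as follows.

* At lever $l$, the pixels $(x,y),(x+1,y),(x+2,y)$ carry the values $W_{l-1},\ W_l/\chi_l,\ W_l$.
* At a resistor, $w$ drops by $1$ from $(x,y)$ to $(x+1,y)$.

Thus $w=0$ at the end of the path.

Suppose that a cell contains an edge of the path and does not belong to a lever. If it has a pixel off the path, give that pixel the value at the base pixel. A pixel is assigned twice only next to a corner, where the two values agree. All remaining pixels get the value $0$.

Call a cell *flat* if $\nabla w$ vanishes there. On the first cell of a resistor, $\nabla w=(-1,0)$. On either cell of lever $l$,

$$\nabla w=-W(1-\lambda,1),\qquad W\ge1,\qquad\lambda=\chi_l\psi/\psi_l\in(0,1), \tag{3.3}$$

where $\psi=\psi_{l-1}$ for the first cell and $\psi=\psi_l$ for the second. All other cells containing an edge of the path are flat.

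The following cells are flat as well:

* the cells $(1,y')$ with $y'<m_2$;
* the cells $(x',y+2)$ with $x'\le m_1-6$, for each rightward row $y$;
* the cell $(x,y+1)$, for each lever starting at $(x,y)$;
* the cell based at the end of the path, and the cell above it.

Their edges connect the end of the path to the pixel $(x,y+1)$ of every lever, without using edges of the path.

*Step 4: The perturbation $d$.* Let $\Gamma_l$ be the unit circulation that starts at the pixel $(x,y+1)$ of lever $l$, goes down to $(x,y)$, follows the path to its end, and returns along a simple path made of the edges just described. Let $\iota$ be the field equal to $(0,1)$ on the cell $(6,4)$ and to zero elsewhere. Define

$$d=\psi_0\iota+\psi_1\Gamma_1+\sum_{l=2}^k(\psi_l-\psi_{l-1})\Gamma_l .$$

Then $Ad=\psi_0A\iota$, and every component of $d$ has modulus at most $\tau$. With $p^0$ as in Lemma 3.2, we examine the three kinds of cells on which $d\ne0$.

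On a cell of lever $l$ we have $d_i=(\psi_l,\psi-\psi_l)$. By (3.3), $|p_i^0|_s=1$ and $\rho'(p_i^0)=-(1-\lambda,1)/|(1-\lambda,1)|_r$. Hence (3.1) gives

$$\rho'(p_i^0)\cdot d_i=\frac{\lambda\psi_l-\psi}{|(1-\lambda,1)|_r}\le-4\psi_l^\sigma\psi\le-4\psi_l^s\le-2|d_i|_s^s .$$

By (2.5), $\rho(p_i^0+d_i)\le\rho(p_i^0)$.

On the first cell of a resistor, $p_i^0=(-1,0)$ and $d_i=(\tau,0)$. So $\rho$ decreases by at least $\tau/s$.

On a flat cell, $p_i^0=0$ and $\rho(d_i)\le2\tau^s/s<1/s$.

Consequently $p^0+d\in\mathcal K$, and

$$R(p^0)-R(p^0+d)\ge\frac{L\tau}s-1024L\,\frac{2\tau^s}s\ge\frac{L\tau}4. \tag{3.4}$$

*Step 5: The size of $w$.* Between the starts of consecutive rightward rows the path has at most $2m_1$ edges. Each such row has at least $m_1/16$ consecutive stations, beginning within two edges of its start. Hence the path has at most $Cl$ pixels up to the end of lever $l$. Each of them passes its value to at most one other pixel. By (3.2),

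$$|w|^2\le C\sum_{l=1}^klW_{l-1}^2+1024L^3\le C_1\big(L^2\psi_0^{-2}+L^3\big)$$

with an absolute constant $C_1$. Choose first $M$ large and then $c$ small, both depending only on $r$. Since $\hat\varepsilon L^2\to0$ as $\hat\varepsilon\to0$, we obtain

$$\hat\varepsilon|w|^2\le C_1L\,(M^{-2}+\hat\varepsilon L^2)\le L\tau/4. \tag{3.5}$$

*Step 6: Tiling.* The grid contains $J\ge m/(4096L)$ disjoint copies of the block. Repeat $w$ and $d$ in each of them. The copies do not interact, because $w$ vanishes on the two outermost layers of its block. Lemma 3.2, (3.4), (3.5), and (2.1) give

$$\frac{\varepsilon JL\tau}8\le-u_\varepsilon\cdot Ad\le\psi_0\sqrt J\,|\nabla u_\varepsilon|\le M\sqrt{8\varepsilon JL}\;\|u_\varepsilon\|_B .$$

Since $\bar u=0$,

$$\|u_\varepsilon-\bar u\|_B^2\ge\frac{\tau^2}{512M^2}\,\varepsilon JL\ge c\,\varepsilon m.$$

The dual bound for the same datum follows from (2.4). This proves (a). ∎

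### 3.3. Proof of the upper bound

We need an error bound that is uniform in the datum.

**LEMMA 3.3.** *Let $p,\tilde p\in\mathcal K$ and $t=|A(\tilde p-p)|_\infty^{1/(2^{m+1}-1)}$. There is $p'\in\mathcal K$ with $Ap'=Ap$ and $|p'_i-\tilde p_i|_s\le Cmt$ for all $i$, where $C$ depends only on $r$.*

*Proof.* Put $d=\tilde p-p$ and $\lambda=80mt/(s-1)$. If $t=0$, take $p'=\tilde p$. If $\lambda>\frac12$, take $p'=p$. Otherwise define, for $0\le j\le m$,

$$\eta_j=t^{2^{m+1-j}-1},\qquad I_j=\{i:|d_i|_s\le\eta_j\},\qquad Z_j=\{q\in\ker A:q=0\text{ on }I_j\}.$$

Then $|Ad|_\infty=\eta_0<\dots<\eta_m=t$ and $\eta_j=t\eta_{j+1}^2$.

Setting $d$ to zero on $I_j$ produces a flow $d'$ with $|Ad'|_1\le5m\eta_j$. By the flow decomposition theorem [1], $d'$ is the sum of a circulation and of path flows of total value at most $|Ad'|_1$, all supported where $d'\neq0$. Thus there is $q^j\in Z_j$ with

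$$|q_i^j-d_i|_s\le10m\eta_j\quad\text{for all }i.$$

If $Z_m=\{0\}$, this shows that $p'=p$ suffices. Otherwise $Z_j=Z_{j+1}$ for some $j<m$, since these spaces decrease and $\dim Z_0\le m$. Put $p'=p+(1-\lambda)q^j$.

On $I_{j+1}$ we have $p'_i=p_i$. On the other cells, strong convexity of $\rho$ gives

$$|p_i+(1-\lambda)d_i|_s\le1-\frac{s-1}8\lambda|d_i|_s^2\le1-10mt\eta_{j+1}^2=1-10m\eta_j .$$

Hence $p'\in\mathcal K$. Finally, $|p'_i-\tilde p_i|_s\le2\lambda+10m\eta_j\le Cmt$. ∎

To prove (b), we may assume $\hat\varepsilon\le1$. Apply the lemma to $p\in S$ and $\tilde p=p_\varepsilon$, so that $p'\in S$. By (2.1), (2.3), and (2.4),

$$|A(p_\varepsilon-p)|_\infty\le|B(u_\varepsilon-\bar u)|\le\sqrt{\hat\varepsilon m}.$$

Therefore $t\le2\hat\varepsilon^{\,2^{-m-2}}$, and (b) follows. ∎

## 4. Orders of convergence for a fixed image

We now fix the grid, the datum, and an arbitrary positive definite $B$. Constants may depend on all three.

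Let $\bar p$ minimize $R$ over $S$, and put $g_i=\rho'(\bar p_i)$ and $N_i=N(\bar p_i)$. A cell is *active* if $|\bar p_i|_s=1$. For an active cell let $\kappa_i=s$ if $\bar p_i$ lies on a coordinate axis, and $\kappa_i=2$ otherwise. This is the order of contact between the $\ell_s$-circle and its tangent at $\bar p_i$:

$$\rho(\bar p_i+\xi)\le\tfrac1s+g_i\cdot\xi+C|\xi|^{\kappa_i}\quad\text{for small }\xi, \tag{4.1a}$$

$$|\xi|^{\kappa_i}\le-C\,g_i\cdot\xi\quad\text{if }|\bar p_i+\xi|_s\le1. \tag{4.1b}$$

Off the axes these follow from Taylor's formula and strong convexity. At $\bar p_i=(1,0)$ they follow from (2.5) and $|\xi_2|^s\le1-|1+\xi_1|^s\le-s\xi_1$.

Let $F$ be a set of cells. We use three notions.

* An image $w$ is *$F$-admissible* if $(\nabla w)_i\in N_i$ for all $i\notin F$.
* A cell $i\notin F$ is *exposed* if $(\nabla w)_i\ne0$ for some $F$-admissible $w$. The exposed cells are active and form a set $X(F)$.
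* An image $v$ is an *$F$-multiplier* if $(\nabla v)_i\in g_i+N_i$ for all $i\notin F$.

**LEMMA 4.1.** *Suppose that there is no $F$-multiplier. Then there is a circulation $q$ that vanishes on $F$ and satisfies $g\cdot q<0$ and $g_i\cdot q_i\le0$ on all active cells. The last inequality is strict on the active cells outside $F\cup X(F)$. Moreover, $X(F)\ne\emptyset$.*

*Proof.* The cone $Q=\{p:p_i\in N_i\text{ for }i\notin F\}+\operatorname{range}\nabla$ is polyhedral, hence closed. Its polar consists of the circulations that vanish on $F$ and satisfy $g_i\cdot q_i\le0$ on active cells. By hypothesis $-g\notin Q$, so the polar contains some $q$ with $g\cdot q<0$.

Let $i\notin F\cup X(F)$ be active. The field equal to $-g_i$ on $i$ and to zero elsewhere is not in $Q$, since otherwise $i$ would be exposed. So the polar contains some $q^{(i)}$ with $g_i\cdot q^{(i)}_i<0$. Add small positive multiples of these fields to $q$.

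If $X(F)$ were empty, then for small $t>0$ we would have $\bar p+tq\in S$ and $R(\bar p+tq)<R(\bar p)$, a contradiction. ∎

The order of convergence is computed by the following finite procedure.

**PROCEDURE.**

1. Set $j=0$, $t_0=1$, and $F_0=\{i:(\nabla\bar u)_i\ne0\}$. Give the cells of $F_0$ the weight $\omega_i=1$.
2. If an $F_j$-multiplier exists, set $k=j$ and $\nu=t_j$, and stop.
3. Give each cell of $X(F_j)$ that has no weight yet the weight $\omega_i=\kappa_it_j$.
4. Let $t_{j+1}$ be the least weight in $X(F_j)$. Form $F_{j+1}$ by adding the cells of this weight to $F_j$. Increase $j$ and return to step 2.

An exposed cell stays exposed until it is added to $F_j$. Hence the $t_j$ increase strictly, and $F_j$ is the set of cells of weight at most $t_j$. By Lemma 4.1 the procedure stops with $k\le m$. Each $t_j$ is a product of at most $j$ factors from $\{2,s\}$, so

$$\nu=2^as^b,\qquad a,b\in\mathbb N_0,\qquad a+b\le m.$$

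**THEOREM 4.2.** *Let $2\le r<\infty$, and fix the grid, the datum, and a positive definite $B$. If $\nu=1$, then $|u_\varepsilon-\bar u|+|p_\varepsilon-\bar p|=O(\varepsilon)$. If $\nu>1$, then, as $\varepsilon\to0$,*

$$|u_\varepsilon-\bar u|\asymp\varepsilon^{\nu/(2\nu-1)},\qquad|p_\varepsilon-\bar p|\asymp\operatorname{dist}(p_\varepsilon,S)\asymp\varepsilon^{1/(2\nu-1)}.$$

We defer the proof to Appendix A.

## 5. Examples

Let $K=\mathrm{id}$, $\mu\ge0$, and $n=n_1\ge3$. In both examples we prescribe $\bar u$ and a field $p^*$ with $(\nabla\bar u)_i\in N(p_i^*)$, and we set $z=B\bar u+Ap^*$. Then $p^*\in S$. Each $p_i^*$ will be zero or of unit $\ell_s$-norm.

For such a field, $\nu$ is found as follows. Run the procedure with $p^*$ in place of $\bar p$, omit step 2, and continue as long as $X(F_j)\ne\emptyset$. Suppose that every active cell receives a weight.

All elements of $S$ agree with $p^*$ on $F_0$. If $p\in S$ agrees with $p^*$ on $F$ and $w$ is $F$-admissible, then $0=\nabla w\cdot(p-p^*)$ is a sum of nonpositive terms. By strict convexity of the ball, $p=p^*$ on $X(F)$. Hence $p=p^*$ on all active cells. Since $p^*$ vanishes elsewhere, $\bar p=p^*$.

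Furthermore, $g_i+N_i$ is either $\{0\}$ or $[1,\infty)g_i$. Sums and positive multiples of admissible images are admissible. So an $F$-multiplier exists exactly when $F\cup X(F)$ contains all active cells. Writing $T_i=\omega_i/\kappa_i$ for the value $t_j$ at which $i$ is first exposed, we obtain

$$\nu=\max\{T_i:\ i\text{ active},\ i\notin F_0\}. \tag{5.1}$$

### 5.1. Example 1 (stripes)

Let $\bar u=0$. Call the cell $(x,y)$ *diagonal* if $y$ is odd or $x=n$, and *horizontal* otherwise. Put $p^*=-2^{-1/s}(1,1)$ on diagonal cells and $p^*=(1,0)$ on horizontal cells. Outside the first and last columns,

$$z(x,y)=(-1)^{y+1}2^{-1/s}.$$

Admissibility at the cell $(x,y)$ means

$$\begin{aligned}w(x,y)&\ge w(x+1,y)=w(x,y+1)&&\text{(diagonal, }\kappa_i=2),\\ w(x+1,y)&\ge w(x,y)=w(x,y+1)&&\text{(horizontal, }\kappa_i=s).\end{aligned}\tag{5.2}$$

The gradient is nonzero exactly when the inequality is strict.

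We say that a cell $i$ *guards* a set $U$ of cells if (5.2) on $\{i\}\cup U$ forces $\nabla w=0$ on $U$. If also $U\cap F_0=\emptyset$, induction on $j$ shows that no cell of $U$ is exposed while $i\notin F_j$. Thus $T_l\ge\omega_i$ for $l\in U$.

There are three such relations. Cells above the top row are omitted from $U$; they satisfy (5.2) trivially.

* For $y$ odd and $x<n$, the cell $(x,y)$ guards $\{(x+1,y),(x,y+1)\}$, because
$$w(x+1,y)\ge w(x+1,y+1)\ge w(x,y+1)=w(x+1,y).$$
* For $y$ odd, the cell $(n,y)$ guards $\{(n,y+1),(n-1,y+1),(n-1,y+2)\}$, because
$$0=w(n,y+1)\ge w(n-1,y+2)\ge w(n,y+2)=0.$$
* For $y$ even and $2\le x<n$, the cell $(x,y)$ guards $\{(x-1,y),(x-1,y+1)\}$, because
$$w(x,y)\ge w(x-1,y+1)\ge w(x,y+1)=w(x,y).$$

Form a *chain* of cells, row by row, taking $x=1,\dots,n$ in odd rows and $x=n-1,\dots,2$ in even rows. If $n_2$ is even, append $(1,n_2)$. The chain has $m-n_2+1$ cells, and each guards a set containing the next. Hence $T_{i'}\ge\omega_i$ for consecutive cells $i,i'$, and the weights increase along the chain.

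Conversely, $i'=(x,y)$ is exposed as soon as all its predecessors lie in $F_j$. To see this, take for $w$ the indicator function of the following set of pixels.

* If $y$ is even, take $\{(x+1,y)\}$. For $x=n-1$ this also exposes $(n,y)$.
* If $y\ge3$ is odd and $x=1$, take $\{(2,y-1),(1,y-1),(1,y)\}$.
* In all other cases take $\{(x,y)\}$.

These images violate (5.2) only on predecessors of $i'$, with one exception. For $i'=(n,y)$ with $y\ge3$ odd, (5.2) is also violated on $(n,y-1)$. That cell already belongs to $F_j$, since

$$\omega_{(n,y-1)}\le2T_{(n-1,y-1)}\le2T_{(n-1,y)}=\omega_{(n-1,y)}.$$

Thus $T_{(1,1)}=1$ and $T_{i'}=\kappa_iT_i$ along the chain.

The cells off the chain are $(n,y)$ and $(1,y)$ with $y$ even. The first rule exposes them no later than $(n-1,y)$ and $(1,y+1)$, respectively. By (5.1), $\nu$ is the product of the $\kappa_i$ over all cells of the chain except the last.

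### 5.2. Example 2 (prescribed orders)

Given $a,b\in\mathbb N_0$, let $n_2=2$ and $n\ge\max\{a,b+2,3\}$. Let $\bar u$ be the indicator function of $\{(x,1):x\le n-a\}$, so that $F_0$ consists of the cells based at these pixels.

Modify the field of Example 1 in two places. On $F_0$, let $p_i^*$ be the unit vector with $(\nabla\bar u)_i\in N(p_i^*)$. On the cells $(x,2)$ with $x<n-1-b$, put $p_i^*=0$.

The guard relations among the cells outside $F_0$ persist, because a vanishing gradient satisfies (5.2). The remaining chain consists of $a$ diagonal cells followed by $b+1$ horizontal cells. The indicator functions that expose them have zero gradient on the cells where $p^*=0$. Hence $\nu=2^as^b$.

Together with Theorem 4.2, the two examples prove the following result.

**THEOREM 5.1.** *Let $2\le r<\infty$, $K=\mathrm{id}$, and $\mu\ge0$.*

(a) *Every number $\nu=2^as^b$ with $a,b\in\mathbb N_0$ occurs for some grid and datum.*

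(b) *For $n_1\ge3$, the stripe datum has $\nu=2^as^b$ with $b=(n_1-2)\lfloor n_2/2\rfloor$ and $a+b=m-n_2$. In particular, for $r=2$ on an $n\times n$ grid, $n\ge3$, the original variables satisfy*

$$|\bar u_\gamma-\bar u|\asymp\gamma^{(1+\beta)/2},\qquad|\bar p_\gamma-\bar p|\asymp\gamma^{\beta},\qquad\beta=\frac1{2^{n^2-n+1}-1}.$$

On $4\times4$ pixels the dual order is already $1/8191$. For $r=2$, the largest value of $\log_2\nu$ on such a square grid lies between $m-\sqrt m$ and $m$. We have not determined it exactly.

**REMARK 5.2.** Let $r=2$ and $n_1\ge3$, and consider the error bound $\operatorname{dist}(p,S)\le C(D(p)-D(\bar p))^\vartheta$ on $\mathcal K$. By Lemma 3.3 and (A.1) below, it holds for every datum with $\vartheta=2^{-m-2}$. For the stripe datum it fails for every $\vartheta>2^{-(m-n_2)-1}$. Indeed, Appendix A shows that $D(p_\varepsilon)-D(\bar p)\asymp\operatorname{dist}(p_\varepsilon,S)^{2\nu}$.

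## Appendix A. Proof of Theorem 4.2

For $p=\bar p+d\in\mathcal K$,

$$G(p):=D(p)-D(\bar p)=\frac12\|Ad\|_{B^{-1}}^2-\sum_{i\in F_0}(\nabla\bar u)_i\cdot d_i, \tag{A.1}$$

and each term $-(\nabla\bar u)_i\cdot d_i$ is nonnegative. From now on let

$$d=p_\varepsilon-\bar p,\qquad\eta=G(p_\varepsilon)^{1/2},\qquad\delta=\varepsilon^{1/(2\nu-1)}.$$

Minimality of $p_\varepsilon$ gives $\eta^2\le\varepsilon R(\bar p)$, so $\eta\le1$ for small $\varepsilon$.

*Step 1: $\eta\asymp|u_\varepsilon-\bar u|$.* By (2.3), the first term in (A.1) equals $\frac12\|u_\varepsilon-\bar u\|_B^2$. For $i\in F_0$ and small $\varepsilon$ we have $|(\nabla u_\varepsilon)_i|_r>\varepsilon$. Then (2.3) gives $(\nabla u_\varepsilon)_i\in N(p_{\varepsilon,i})$, so $(\nabla u_\varepsilon)_i\cdot d_i\ge0$. With (4.1b),

$$c|d_i|^2\le-(\nabla\bar u)_i\cdot d_i\le(\nabla(u_\varepsilon-\bar u))_i\cdot d_i .$$

Hence $|d_i|\le C|u_\varepsilon-\bar u|$ on $F_0$, and the sum in (A.1) is $O(|u_\varepsilon-\bar u|^2)$.

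*Step 2: The primal upper bound.* We claim that $|d_i|\le C\eta^{1/\omega_i}$ for every weighted cell. On $F_0$ this follows from Step 1.

Suppose that the claim holds on $F_j$ and that $i$ receives its weight at stage $j$. Let $w$ be an $F_j$-admissible image exposing $i$. Then

$$\sum_{l\notin F_j}-(\nabla w)_l\cdot d_l=-w\cdot Ad+\sum_{l\in F_j}(\nabla w)_l\cdot d_l\le C\eta^{1/t_j}.$$

All terms on the left are nonnegative. So (4.1b) gives $|d_i|^{\kappa_i}\le C\eta^{1/t_j}$, which proves the claim.

Let $v$ be an $F_k$-multiplier. For $l\notin F_k$ we have $-g_l\cdot d_l\le-(\nabla v)_l\cdot d_l$. The same identity with $v$ in place of $w$, the claim on $F_k$, and convexity of $R$ yield

$$\frac{\eta^2}\varepsilon\le R(\bar p)-R(p_\varepsilon)\le-g\cdot d\le C\eta^{1/\nu}. \tag{A.2}$$

Hence $\eta\le C\delta^\nu$. In particular $|Ad|\le C\delta$ and $-g\cdot d\le C\delta$.

*Step 3: The dual upper bound.* We use Hoffman's theorem [7]: for each matrix $H$ there is a constant $C_H$ such that every solvable system $Hx\le h$ has a solution with $|x|\le C_H|\min(h,0)|$. Apply it to the following system in $d'$:

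$$Ad'=Ad,\qquad g\cdot d'\le g\cdot d,\qquad\min(0,d)\le d'\le\max(0,d),$$

$$g_i\cdot d_i'\le\max\{g_i\cdot d_i,-\delta\}\quad\text{for active }i.$$

Its matrix does not depend on $\varepsilon$, and $d$ is a solution. By Step 2, the point $0$ violates it by at most $C\delta$. So there is a solution with $|d'|\le C\delta$.

The remainder $\rho(\bar p_i+\xi)-\rho(\bar p_i)-g_i\cdot\xi$ is a sum of convex functions of the components of $\xi$, each minimal at zero. It is therefore no larger at $d_i'$ than at $d_i$. This gives $R(\bar p+d')\le R(p_\varepsilon)$. It also shows that $\bar p+d'$ is feasible on the active cells with $g_i\cdot d_i'\le g_i\cdot d_i$.

On the other active cells, $g_i\cdot d'_i\le-\delta$ and the remainder is $O(\delta^s)$. These cells and the inactive cells are therefore feasible for small $\varepsilon$.

Since $D(\bar p+d')=D(p_\varepsilon)$, uniqueness of $p_\varepsilon$ implies $d=d'$. Thus $|d|\le C\delta$. This also completes the case $\nu=1$.

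*Step 4: The lower bounds.* Let $\nu>1$, so that $k\ge1$. Define $q^0=0$ on $F_0$ and $q^0=-\bar p$ elsewhere. For $1\le j\le k$, let $q^j$ be the circulation given by Lemma 4.1 for $F_{j-1}$. For $0<\zeta\le1$ and a small $\lambda>0$, put

$$\tilde d=\lambda\sum_{j=0}^k\zeta^{1/t_j}q^j .$$

This field vanishes on $F_0$.

Let $i\notin F_0$ be active. Let $l$ be the stage at which $i$ receives its weight, with $l=k$ if it receives none. Then $g_i\cdot q_i^l<0$, and $g_i\cdot q_i^j\le0$ for all $j$. If $j>l$ and $q_i^j\ne0$, then $i\notin F_{j-1}$. In that case $i\in X(F_{j-1})$, and hence $t_j\le\omega_i=\kappa_it_l$. It follows that

$$g_i\cdot\tilde d_i\le-c\lambda\zeta^{1/t_l},\qquad|\tilde d_i|^{\kappa_i}\le C\lambda^{\kappa_i}\zeta^{1/t_l}.$$

Since $\kappa_i>1$, (4.1a) shows that $\bar p+\tilde d\in\mathcal K$ for a small $\lambda$ independent of $\zeta$.

Moreover, $A\tilde d=\lambda\zeta Aq^0$, $g\cdot\tilde d\le-c\lambda\zeta^{1/\nu}$, and $|\tilde d|\le C\lambda\zeta^{1/\nu}$. After decreasing $\lambda$ and fixing it, (A.1) and (2.5) give

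$$G(\bar p+\tilde d)+\varepsilon\big(R(\bar p+\tilde d)-R(\bar p)\big)\le C\zeta^2-c\,\varepsilon\zeta^{1/\nu}.$$

Take $\zeta=(c_0\delta)^\nu$ with a small constant $c_0$. Since $\delta^{2\nu}=\varepsilon\delta$, the right-hand side is at most $-c\,\varepsilon\delta$. Minimality of $p_\varepsilon$ and $G\ge0$ now imply

$$R(\bar p)-R(p_\varepsilon)\ge c\delta .$$

By (A.2), $\eta\ge c\delta^\nu$, and Step 1 turns this into the primal lower bound. Finally, $R$ is Lipschitz on $\mathcal K$ and $R\ge R(\bar p)$ on $S$. Hence $\operatorname{dist}(p_\varepsilon,S)\ge c\delta$. ∎

## REFERENCES

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*, Prentice Hall, Englewood Cliffs, NJ, 1993.

[2] S. Bartels and A. Kaltenbach, *A prox-based semi-smooth Newton method for TV-minimization*, arXiv:2605.22728, 2026.

[3] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

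[4] M. P. Friedlander and P. Tseng, *Exact regularization of convex programs*, SIAM J. Optim., 18 (2007), pp. 1326–1350.

[5] R. Glowinski, J.-L. Lions, and R. Trémolières, *Numerical Analysis of Variational Inequalities*, North-Holland, Amsterdam, 1981.

[6] M. Hintermüller and G. Stadler, *An infeasible primal-dual algorithm for total bounded variation–based inf-convolution-type image restoration*, SIAM J. Sci. Comput., 28 (2006), pp. 1–23. For $r=2$ the smoothing function is that of [8].

[7] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[8] P. J. Huber, *Robust estimation of a location parameter*, Ann. Math. Statist., 35 (1964), pp. 73–101.

[9] S. B. Lindstrom, B. F. Lourenço, and T. K. Pong, *Optimal error bounds in the absence of constraint qualifications with applications to p-cones and beyond*, Math. Oper. Res., doi:10.1287/moor.2022.0135.

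[10] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, SIAM J. Optim., 34 (2024), pp. 977–1005.

[11] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[12] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[13] H. Sun, *An investigation on semismooth Newton based augmented Lagrangian method for image restoration*, arXiv:1911.10968.

[14] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization, 31 (1994), pp. 1–12.
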